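\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\tr{{\rm tr}}
\def\pen{{\rm pen}}
\def\RI{{\rm RI}}
\def\cAIh{\widehat{\rm cAI}}
\def\jh{{\hat\jmath}}
\def\Uh{{\widehat U}}
\def\sit{{\tilde\sigma}}
\def\Xt{{\widetilde X}}
\def\Zt{{\widetilde Z}}
\def\Rt{{\widetilde R}}
\def\La{\Lambda}
\def\Rc{{\cal R}}
\def\rp{\rho_{\rm pred}}
\def\ro{\rho_{\rm obs}}


\begin{document}
\title{Limits of penalization for conditional Akaike criteria under covariate shift with an orthogonal observed design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate shift can enter a variable selection criterion through its measure of fit, as in the estimator of the conditional Akaike information by \citet{KSK18}, or through its penalty alone.
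We ask how far each form can be improved by an arbitrary choice of penalty.
The setting is selection among all subsets of $p$ covariates in a normal linear mixed model with covariance known up to scale.
The observed design is orthonormal, the design for prediction is summarized by an arbitrary correlation matrix $M$, and performance is measured by risk inflation.
With the shift-corrected fit, every penalty has risk inflation at least of order $\tr(M^2)/(p\log p)$.
With the uncorrected fit, the best risk inflation is the square root of the largest eigenvalue of $M$, up to logarithmic factors, for every $M$.
This allows randomized penalties, and our upper bounds assume at least of order $p\log p$ residual degrees of freedom.
When $q\le p$ small area means are predicted and the nonzero eigenvalues of $M$ are of order $p/q$, the two optima are $p/q$ and $\sqrt{p/q}$, up to logarithmic factors.
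\end{abstract}

\section{Introduction}
\label{sec:int}

The conditional Akaike information (cAI) of \citet{VB05} is a standard target for choosing the fixed effects of a linear mixed model.
In small area estimation, the covariates of the units to be predicted differ from those of the sampled units, and a selection criterion should take this covariate shift into account.
There are two ways to do so.

The first keeps a measure of fit computed from the observed data and lets the new covariates change the penalty.
Criteria of this kind were given by \citet{Sat97} and \citet{vO14}.
\citet{KSK18} showed that such a criterion can be badly biased when the candidate model omits a relevant variable.
They took the second way, which is to measure the fit at the new covariates, and obtained an estimator $\cAIh$ whose bias is $O(n^{-1})$ for every candidate.
The same type of fit appears in the weighted focused criterion of \citet{CH08} and in the transductive Lasso of \citet{AH12}.

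A small bias does not by itself guarantee a good selection.
Without covariate shift, the remedy is to change the penalty.
\citet{FG94} measured a selection rule by its risk inflation, the worst ratio of its risk to that of the true model.
For $p$ orthogonal covariates, AIC has risk inflation of order $p$, whereas a penalty of $2\log p$ per variable attains the optimal order $\log p$.
Recalibrated penalties are also successful for general families of Gaussian models \citep{BM07} and for diagonal inverse problems \citep{CG06}.
One might therefore expect that a suitable penalty makes $\cAIh$ nearly optimal.

In this study, we show that this expectation is false.
We take an orthonormal observed design and describe the design for prediction by a correlation matrix $M$ with largest eigenvalue $\La$.
The penalty may be any function on the $2^p$ candidates, and may be randomized.
With the fit used by $\cAIh$, no penalty brings the risk inflation below the order $\tr(M^2)/(p\log p)$.
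With the observed fit, the optimal risk inflation is $\sqrt\La$ up to logarithmic factors, for every $M$, once the residual degrees of freedom are large enough.
Consequently, if $\La\ge p^{2/3+\epsilon}$, the best criterion of the first kind beats every criterion of the second kind by a power of $p$.
The exponent $2/3$ is sharp.

The closest optimality results known to us concern one linear functional of a sparse normal mean, which corresponds to a matrix $M$ of rank one; see \citet{CL04}, \citet{CCT17}, \citet{CCTV18} and \citet{XH25}.
They give minimax rates over all estimators and do not address what a given form of criterion can attain.
\citet{TM20} proved lower bounds for the Lasso and ridge regression at one test point.
Our bounds hold for every rank and every penalty.

Section \ref{sec:setup} sets up the problem, and Section \ref{sec:main} states the bounds.
Section \ref{sec:ex} applies them to small area estimation.
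Section \ref{sec:dis} discusses their limitations.
The proofs are collected in the Appendix.

\section{The variable selection problem}
\label{sec:setup}

\subsection{Models for the observed data and for prediction}

The observed $n$-vector $y$ and the target $m$-vector $\tilde y$ satisfy
$$
y=X\beta+Zb+\varepsilon,\qquad \tilde y=\Xt\beta+\Zt b+\tilde\varepsilon .
$$
Here $\beta\in\mathbb R^p$ with $p<n$, and $b$, $\varepsilon$, $\tilde\varepsilon$ are independent centered normal vectors with covariance matrices $\sigma^2G$, $\sigma^2R$, $\sigma^2\Rt$.
As in \citet{KSK18}, the matrices $G$, $R$, $\Rt$ are known and positive definite.
Put $\Sigma=ZGZ^\top+R$ and $A=\Xt-\Zt GZ^\top\Sigma^{-1}X$.
Throughout the paper we assume that
\begin{equation}
\tag{O}
X^\top\Sigma^{-1}X=I_p,\qquad A^\top\Rt^{-1}A=dM,\qquad d>0,\qquad M_{11}=\dots=M_{pp}=1 .
\end{equation}
Thus the observed covariates are orthonormal, and each of them adds the same amount of variance to the prediction.
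The correlation matrix $M$ is arbitrary and may be singular.

Let $\La\in[1,p]$ and $\lambda_{\min}$ be the largest and smallest eigenvalues of $M$.
We write $\|x\|_M^2=x^\top Mx$, $\kappa_k^2=(M^2)_{kk}$ and $L=\log(ep)$.
The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

\subsection{Candidate models and risk inflation}

The candidates are all subsets $j$ of $\omega=\{1,\dots,p\}$, and $p_j=|j|$.
The true model $j_*$ is the support of $\beta$, and $p_*=|j_*|$.
For a vector $x$ and a set $j$, we obtain $x_j$ by setting the coordinates outside $j$ to zero.

The full model gives the estimator $W=X^\top\Sigma^{-1}y\sim{\cal N}(\beta,\sigma^2I_p)$ and, independently of it, the residual variance $\sit^2\sim\sigma^2\chi^2_\nu/\nu$ with $\nu=n-p$.
Candidate $j$ estimates $\beta$ by $W_j$ and predicts $\tilde y$ by $\hat y_j=AW_j+\Zt GZ^\top\Sigma^{-1}y$.
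Since $E(\tilde y\mid y)=A\beta+\Zt GZ^\top\Sigma^{-1}y$, any selection rule $\jh$ satisfies
$$
\frac{E(\tilde y-\hat y_\jh)^\top\Rt^{-1}(\tilde y-\hat y_\jh)}{\sigma^2}=\gamma_0+d\,\Rc,
\qquad \Rc=\frac{E\|W_\jh-\beta\|_M^2}{\sigma^2},
$$
where $\gamma_0=\tr\{\Rt^{-1}{\rm Var}(\tilde y\mid y)\}/\sigma^2\ge m$.
If the predictive density uses the true $\sigma^2$, the left side is the cAI of the selected model, up to an additive constant.
The true model has $\Rc=p_*$.
Following \citet{FG94}, we define the risk inflation by
$$
\RI(\jh)=\sup_{\beta,\sigma}\frac{\Rc}{1+p_*}.
$$

\subsection{Two classes of criteria}

The \emph{observed fit} and the \emph{prediction fit} of candidate $j$ are
$$
Q_j=\|W-W_j\|^2\qquad\text{and}\qquad D_j=\|W-W_j\|_M^2 .
$$
The first is the generalized residual sum of squares of $j$ minus that of the full model.
The second is what unbiasedness requires, since $D_j+\sit^2(2p_j-p)$ is unbiased for $E\|W_j-\beta\|_M^2$ whether or not $j\supseteq j_*$.

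A \emph{penalty} is any real function $\pen(j)$.
It may depend on both designs, on $\sit^2$, and on auxiliary random variables that are independent of the data and have a fixed distribution.
It may not depend on $W$.
We assume neither additivity nor monotonicity, and we break ties by a fixed ordering of the candidates.
Let $\ro$ and $\rp$ be the infima, over all penalties, of the risk inflation of the minimizers of $Q_j+\pen(j)$ and of $D_j+\pen(j)$, respectively.

\section{Limits of penalization}
\label{sec:main}

\subsection{Drawback of the prediction fit}

The leading data-dependent part of $\cAIh$ is proportional to $D_j+wQ_j$ for some $w\le0$, so we state the lower bound for all such $w$.
Put $\Gamma=\min\{\La,\ \max_k\kappa_k^2/\lambda_{\min}\}$, with $\Gamma=\La$ when $M$ is singular.

\begin{thm}
\label{thm:pred}
Assume {\rm (O)}.
\begin{enumerate}
\item[{\rm (i)}] For every $w\le0$ and every penalty, the minimizer of $D_j+wQ_j+\pen(j)$ satisfies
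$$
\RI(\jh)\ge c\,\frac{\tr(M^2)}{pL}.
$$
For $-1\le w\le0$, this holds even if the supremum is restricted to $\sigma=1$, $p_*\le1$ and $\|\beta\|\le Cp$.
\item[{\rm (ii)}] If $\nu\ge8L$, the minimizer of $D_j+32\,\Gamma L\,\sit^2p_j$ satisfies $\RI(\jh)\le C\,\Gamma L$.
\end{enumerate}
\end{thm}

When $M$ is singular, omitting a relevant variable need not be harmful, because irrelevant variables can imitate it.
The proof of (i) therefore follows the minimum of the criterion as one coefficient grows.
With constant probability, that minimum first decreases.
It must climb back before the variable can be selected, and its slope on the way back forces a large prediction error.
The penalty does not affect this slope.

The bound carries over to $\cAIh$ itself, including its higher-order corrections.

\begin{cor}
\label{cor:cai}
Assume {\rm (O)}, and let $n\to\infty$ with $p$, $d$ and $M$ fixed.
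Suppose that $m=O(n)$ and $(m-\gamma_0)/(nd)\to w\in(-1,0]$.
For any sequence of nonrandom functions $a_n(j)$, the minimizer $\jh_n$ of $\cAIh(j)+a_n(j)$ satisfies
$\liminf_n\RI(\jh_n)\ge c\,\tr(M^2)/(pL)$.
\end{cor}

\subsection{Optimal penalization of the observed fit}

The observed fit sees only the squares $W_k^2$.
It can reveal many small coefficients by adding these squares over a group of variables.
We thus need a small family of groups that detects every vector of coefficients whose omission would harm the prediction.

For $f\in\{-1,0,1\}^p$, define the group
$$
T(f)=\{k:\ |(Mf)_k|\ge1/2\}.
$$
Let $\|x\|_0$ denote the number of nonzero coordinates of $x$.

\begin{lem}
\label{lem:cont}
Let $K>0$, and suppose that $v\in\mathbb R^p$ satisfies
$\|v_{T(f)}\|^2\le K\{|T(f)|+\La\|f\|_0\}$ for every $f\in\{-1,0,1\}^p$.
Then $\|v\|_M^2\le CK\La L\,\|v\|_0$.
\end{lem}

Describing a large set by a short fingerprint $f$ is the idea of the container method in combinatorics \citep{KW82}.
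We find the fingerprint by sampling, as in Maurey's empirical method \citep{Pis81}.

We now construct the penalty.
Mark each nonzero $f$ independently with probability $\pi_f=(2p)^{-2\|f\|_0}$, and let $P_0$ be the distribution of the union of the marked groups $T(f)$.
Let $g_U$, $U\subseteq\omega$, be independent standard Gumbel variables.
With $\eta=1/(8\sqrt\La)$, $h=1+5\eta$ and $\tau=4L$, put
\begin{equation}
\label{eqn:pen}
\pen(j)=\sit^2\min_{U\subseteq j,\ P_0(U)>0}\left\{h|U|+\tau|j\setminus U|-\frac{\log P_0(U)+g_U}{\eta}\right\}.
\end{equation}
A variable costs $\tau$ on its own, but only $h$ as a member of a group.
The Gumbel variables make the choice of $U$ a draw from exponential weights \citep{LB06}.
This limits selection bias, in the spirit of \citet{DFH15}.

\begin{thm}
\label{thm:obs}
Assume {\rm (O)}.
\begin{enumerate}
\item[{\rm (i)}] For every penalty, the minimizer of $Q_j+\pen(j)$ satisfies $\RI(\jh)\ge\sqrt\La/(100L)$.
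\item[{\rm (ii)}] If $\nu\ge2048\La L$, the minimizer of $Q_j+\pen(j)$ with the randomized penalty {\rm (\ref{eqn:pen})} satisfies $\RI(\jh)\le C\sqrt\La\,L^4$.
\end{enumerate}
\end{thm}

When disjoint groups suffice, no randomization is needed and the minimizer is easy to compute.

\begin{thm}
\label{thm:block}
Assume {\rm (O)}, and let $M$ be block diagonal with blocks $B$ of size at most $\ell\le p$.
Put $\eta=1/(8\sqrt\ell)$, $h=1+5\eta$, $\tau=4L$ and
$$
\pen(j)=\sit^2\sum_B\min\{\tau|j\cap B|,\ h|B|+2L/\eta\}.
$$
If $\nu\ge2048\,\ell L$, the minimizer of $Q_j+\pen(j)$ satisfies $\RI(\jh)\le C\sqrt\ell\,L^3$.
\end{thm}

With the single block $\omega$, Theorem \ref{thm:block} applies to every $M$ and gives the bound $C\sqrt p\,L^3$.

\subsection{Comparison of the two classes}

We write $a\approx a'$ if both $a/a'$ and $a'/a$ are at most $CL^4$.

\begin{cor}
\label{cor:comp}
Assume {\rm (O)} and $\nu\ge2048\,pL$.
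\begin{enumerate}
\item[{\rm (i)}] If $M$ has rank $q$ and $\La\le Cp/q$, then $\rp\approx p/q$ and $\ro\approx\sqrt{p/q}$.
\item[{\rm (ii)}] For every $M$, we have $\rp/\ro\ge c\La^{3/2}/(pL^5)$.
\item[{\rm (iii)}] If all off-diagonal entries of $M$ equal $\alpha\in[0,1]$, then $\rp\approx1+p\alpha^2$ and $\ro\approx\sqrt{1+p\alpha}$.
\end{enumerate}
\end{cor}

By (ii), the observed fit is better by a power of $p$ whenever $\La\ge p^{2/3+\epsilon}$ for a fixed $\epsilon>0$.
In (iii), take $\alpha=p^{-a}$ with $1/3<a<1$.
Then $\La$ is of order $p^{1-a}$, and the prediction fit is better by a power of $p$.
Hence the exponent $2/3$ cannot be lowered.
Correcting the fit can help under a mild shift, but it hurts under every sufficiently strong one.

\section{Application to small area estimation}
\label{sec:ex}

Consider the nested error regression model with $q$ areas, so that $Z$ consists of the area indicators, $G=\psi I_q$ and $R=I_n$.
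Area $i$ has $n_i$ sampled units and $r_i$ unsampled units, and the latter have covariate mean $\bar x_{i(u)}$.
The area-level model of \citet{KSK18} predicts the $q$ means of the unsampled responses.
It has $m=q$, $\Zt=I_q$ and $\Rt={\rm diag}(1/r_i)$, and the rows of $\Xt$ are $\bar x_{i(u)}^\top$.
Then
$$
\gamma_0-m=\sum_{i=1}^q\frac{r_i\psi}{1+n_i\psi}.
$$
If $q$ is fixed and $r_i=O(n_i)$, the limit $w$ in Corollary \ref{cor:cai} is therefore zero.

Here $M$ has rank at most $q$, so $\tr(M^2)\ge p^2/q$.
Under (O), every penalization of the prediction fit has risk inflation at least $cp/(qL)$, whatever the area means of the covariates are.
The full model has risk inflation $p$.
With a fixed number of areas, no penalty can thus improve on the full model in this sense by more than a logarithmic factor.

For an explicit example, let $p=q\ell$ and $n\ge p+q$, and take a model without intercept whose sampled covariates are orthonormal and centered within each area.
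Then $Z^\top X=0$, so that $\Sigma^{-1}X=X$ and $A=\Xt$.
Split the covariates into $q$ groups of size $\ell$.
Let $\bar x_{i(u)}$ equal $r_i^{-1/2}$ on the $i$th group and zero elsewhere.
Condition (O) holds with $d=1$, and $M$ consists of $q$ blocks of ones.

In this example the prediction fit has risk inflation at least $c\ell/L$ for every penalty.
For $\nu\ge2048\,\ell L$, the nonrandomized criterion of Theorem \ref{thm:block} has risk inflation at most $C\sqrt\ell\,L^3$.
This is optimal among all estimators of $\beta$, up to the logarithms.
Indeed, \citet{CCT17} proved that the minimax squared error for the sum of the coordinates of an $s$-sparse vector in $\mathbb R^\ell$, under standard normal noise, is of order $s^2\log(1+\ell/s^2)$.
Applying this to one block with $s=\lceil\sqrt\ell\,\rceil$ gives the lower bound $c\sqrt\ell$.

\section{Discussion}
\label{sec:dis}

Under (O), the fit that removes the bias for underspecified models imposes a limit on selection that no penalty can overcome.
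When the shift is strong, it is better to keep the observed fit and to put the shift into the penalty.

The results concern the worst case over $\beta$ when $p$ is large.
We have not optimized the constants or the logarithms, and we make no claim about problems with a handful of covariates.
Correlated observed designs and estimated variance ratios are not covered.
The bounds of Theorem \ref{thm:pred} match up to logarithms in cases (i) and (iii) of Corollary \ref{cor:comp}, but not for every $M$.
Finally, we do not know whether the rate in Theorem \ref{thm:obs}(ii) can be attained for every $M$ by a penalty that is nonrandomized or efficiently computable.

\appendix
\section{Appendix}

We take $\sigma=1$ throughout.
This is enough for the lower bounds, and the rules in the upper bounds are scale invariant.
Write $W=\beta+\xi$, $t=\sit^2$ and $\Delta=W_\jh-\beta$, and let $e_k$ be the $k$th unit vector.
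Since $M$ is a correlation matrix,
$$
|M_{kl}|\le1,\qquad (Mx)_k^2\le\|x\|_M^2,\qquad 1\le\kappa_k^2\le\La\le\{\tr(M^2)\}^{1/2}.
$$

\subsection{Proof of Theorem \ref{thm:pred}}

\paragraph{Part (i).}
Put $N=M+wI_p$.
The criterion is $F_j(W)=(W-W_j)^\top N(W-W_j)+\pen(j)$, which does not depend on $W_k$ if $k\in j$.
The joint distribution of $(\xi,\pen)$ is free of $\beta$, so we use the same $(\xi,\pen)$ for all $\beta$.

Suppose first that $w<-1$, and let $\beta=xe_1$ with $x\to\infty$.
Then $F_\emptyset\to-\infty$, so the first variable is eventually omitted and $\|\Delta\|_M\to\infty$.
By Fatou's lemma, $\RI=\infty$.

Now let $-1\le w\le0$ and $\kappa^2=\tr(M^2)/p$.
Define
$$
c_0=\tfrac12P(-2\le\xi_1\le-1)P(\xi_1\ge4),\qquad x_0=2p/c_0 .
$$
Let $\rho$ be the supremum of $\Rc$ over $\beta=-xe_k$ with $k\in\omega$ and $0\le x\le x_0$.
It suffices to prove $\rho\ge c\kappa^2/L$.
The loss at $\beta=-xe_k$ is at least $\{(MW_\jh)_k+x\}^2$, so the two-point bound for $x\in\{0,1\}$ gives $\rho\ge c$.
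We may therefore assume $\kappa^2\ge4$.

\emph{Step 1: few variables are selected at $\beta=0$.}
Let $j_0$ be the model selected at $\beta=0$, and put $\Delta^0=\xi_{j_0}$ and $r=\xi-\Delta^0$.
Let $j'$ be selected with the same penalty from an independent copy of $\xi$.
Given the penalty, $j_0$ and $j'$ have the same distribution, and $j'$ is independent of $\xi$.
Take conditional expectations in $F_{j_0}(\xi)\le F_{j'}(\xi)$.
The penalties cancel, and we obtain $E\,r^\top Nr\le(1+w)(p-E|j_0|)$.
Equivalently,
$$
E\|r\|_M^2\le p-E\sum_{k\in j_0}\{(1+w)-w\xi_k^2\}.
$$
Each summand is nonnegative, and it is at least $1$ when $|\xi_k|\ge1$.
On the other hand, $E\|r\|_M^2\ge p-2\sqrt{p\rho}$ by the Cauchy--Schwarz inequality.
Hence
\begin{equation}
\label{eqn:null}
\sum_kP(k\in j_0,\ |\xi_k|\ge1)\le2\sqrt{p\rho}.
\end{equation}

\emph{Step 2: choice of a variable.}
Consider the events
\begin{align*}
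{\cal E}_k&=\{-2\le\xi_k\le-1,\ (M\xi)_k\ge\kappa_k,\ \|\xi\|_1\le x_0/2\},\\
{\cal G}_k&={\cal E}_k\cap\{k\notin j_0,\ |(M\Delta^0)_k|\le\kappa_k/2\}.
\end{align*}
The variable $(M\xi)_k-\xi_k$ is independent of $\xi_k$ and has standard deviation $(\kappa_k^2-1)^{1/2}$.
If $\kappa_k^2\ge2$, four such standard deviations exceed $\kappa_k+2$.
Since $P(\|\xi\|_1>x_0/2)\le c_0$, we then have $P({\cal E}_k)\ge c_0$.
The indices with $\kappa_k^2\ge2$ carry at least half of $\sum_k\kappa_k^2=p\kappa^2$.
Using (\ref{eqn:null}), the bound $\kappa_k^2\le\kappa\sqrt p$ and Markov's inequality, we get
$$
\sum_k\kappa_k^2P({\cal G}_k)\ge\tfrac12c_0p\kappa^2-2p\kappa\sqrt\rho-4p\rho .
$$
So either $\rho\ge c\kappa^2$, and we are done, or there is a $k$ with
\begin{equation}
\label{eqn:good}
\kappa_k^2P({\cal G}_k)\ge c_0\kappa^2/4 .
\end{equation}

\emph{Step 3: moving its coefficient.}
Fix this $k$ and an outcome in ${\cal G}_k$.
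For $\beta=-xe_k$, let $\Delta(x)$ be the estimation error and let $F(x)=\min_jF_j(\xi-xe_k)$.
Because $(Nr)_k=(M\xi)_k-(M\Delta^0)_k+w\xi_k\ge\kappa_k/2$, the candidate $j_0$ gives
$$
F(x)\le F(0)-\kappa_kx+x^2<F(0)\qquad(0<x<\kappa_k).
$$
Whenever $F(x)<F(0)$, the variable $k$ is omitted, because candidates containing $k$ have constant criterion values.

If $F(x_0)<F(0)$, then $(M\Delta(x_0))_k\ge x_0-\|\xi\|_1\ge\kappa_k$, and so $\|\Delta(x_0)\|_M^2\ge\kappa_k^2$.

Otherwise, let $a\in[\kappa_k,x_0]$ be the first positive point with $F(a)=F(0)$.
The function $F$ is a minimum of finitely many quadratics.
It is absolutely continuous, and where it is differentiable its derivative is that of the selected candidate.
The residual $W-W_\jh$ equals $\xi-\Delta(x)$.
For almost every $x\in(0,a)$, it follows that
$$
\tfrac12F'(x)=-(M\xi)_k+(M\Delta(x))_k-w(\xi_k-x)\le-\kappa_k+\|\Delta(x)\|_M .
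$$
Integrating gives $\int_0^a\|\Delta(x)\|_M\,dx\ge a\kappa_k$, and hence $\int_0^a\|\Delta(x)\|_M^2\,dx\ge a\kappa_k^2$.

Since $a\ge1$, in both cases we have
$$
\kappa_k^2\,1_{{\cal G}_k}\le\|\Delta(x_0)\|_M^2+2\int_0^{x_0}\frac{\|\Delta(x)\|_M^2}{1+x}\,dx .
$$
The expectation of the right side is at most $\rho\{1+2\log(1+x_0)\}\le CL\rho$.
Together with (\ref{eqn:good}), this proves (i).

\paragraph{Part (ii).}
Put $z=\xi-\xi_{j_*}$ and $\delta=W_\jh-W_{j_*}$.
For $S\subseteq\omega$, let $\chi(S)$ be the squared length of the projection of $M^{1/2}z$ on the span of $\{M^{1/2}e_k:k\in S\}$.
Let $V=\max_{S\ne\emptyset}\chi(S)/(\Gamma|S|)$.

We claim that $P(V>x)\le3pe^{-x/4}$.
If $\Gamma=\La$, then $E\exp\{\chi(S)/(4\La)\}\le2^{|S|/2}$.
The union bound gives $\sum_{s\ge1}(\sqrt2\,pe^{-x/4})^s$, which proves the claim whenever $3pe^{-x/4}<1$.
If $\Gamma<\La$, the claim follows from $\chi(S)\le|S|\max_k(Mz)_k^2/\lambda_{\min}$ and ${\rm Var}\{(Mz)_k\}\le\kappa_k^2$.

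Comparing $\jh$ with $j_*$ gives $\|\delta\|_M^2\le2\delta^\top Mz+32\Gamma Lt(p_*-p_\jh)$.
Also, $2\delta^\top Mz\le\|\delta\|_M^2/2+2\chi(\jh\cup j_*)$.
Therefore
$$
\tfrac12\|\delta\|_M^2\le\Gamma p_*(2V+32Lt)+2\Gamma p\,(V-16Lt)_+ .
$$
We have $EV\le CL$.
Since $V$ and $t$ are independent and $\nu\ge8L$,
$$
E(V-16Lt)_+\le12p\,Ee^{-4Lt}=12p(1+8L/\nu)^{-\nu/2}\le12p\,e^{-2L}\le C/p .
$$
The result follows from $\Delta=\delta+\xi_{j_*}$ and $E\|\xi_{j_*}\|_M^2=p_*$.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:cai}}

The estimator of \citet[Section 3.3]{KSK18} is
$$
\cAIh(j)=m\log(2\pi\hat\sigma_j^2)+\log|\Rt|+R^*+\widehat{R_1}+\widehat{R_2}+\widetilde{R_3}+\widetilde{R_4}.
$$
Under (O), its terms take the following form.
We have $n\hat\sigma_j^2=\nu t+Q_j$ and, with $\gamma=\gamma_0+dp_j$,
$$
R^*=\frac{n\gamma}{n-p_j-2},\qquad
\widehat{R_1}+\widehat{R_2}=\gamma\Big\{l_1-1+\frac{2l_2+p_jl_1-p_j-2}{n}\Big\},
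$$
where
$$
l_1=\frac{n-p_j}{\nu}\,\frac{\hat\sigma_\omega^2}{\hat\sigma_j^2},\qquad
l_2=\frac{(n-p_j)(n-p_j+2)}{\nu(\nu+2)}\,\frac{\hat\sigma_\omega^4}{\hat\sigma_j^4}.
$$
With $R_3(\beta,\sigma^2)=d\|\beta-\beta_j\|_M^2/(\sigma^2+\|\beta-\beta_j\|^2/n)$, the term $\widetilde{R_3}$ is the value at $(W,t)$ of
$$
R_3-\frac{\sigma^2}2\sum_k\frac{\partial^2R_3}{\partial\beta_k^2}-\frac{\sigma^4}{\nu}\frac{\partial^2R_3}{(\partial\sigma^2)^2}.
$$
Finally, $|\widetilde{R_4}|\le(p_j+6)dD_j/(nt)$.

The assumptions give $\gamma_0=O(n)$, and $t\to1$ in probability.
Up to terms that are $o_p(1)$ uniformly for bounded $\beta$, we therefore have
\begin{align*}
m\log\hat\sigma_j^2&=m\log\hat\sigma_\omega^2+(m/n)Q_j, & R^*&=\gamma_0+dp_j+(\gamma_0/n)(p_j+2),\\
\widehat{R_1}+\widehat{R_2}&=(\gamma_0/n)(p-p_j-Q_j), & \widetilde{R_3}+\widetilde{R_4}&=dD_j-d(p-p_j).
\end{align*}
Apart from a term free of $j$, the sum is $\cAIh(j)=d(D_j+wQ_j+2p_j)+o_p(1)$.

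For $j\ne j'$, the difference $(D_j+wQ_j)-(D_{j'}+wQ_{j'})$ is a nonconstant polynomial in $W$, since $1+w\ne0$.
Its distribution has no atoms.
The largest probability that it gives to an interval of length $\epsilon$ thus tends to zero with $\epsilon$.
This is uniform for bounded $\beta$, because the likelihood ratios with respect to $\beta=0$ have bounded second moments.

Hence, with probability tending to one uniformly for bounded $\beta$, the model $\jh_n$ equals the minimizer of $D_j+wQ_j+2p_j+a_n(j)/d$.
The losses have bounded second moments, so the two risks differ by $o(1)$ uniformly for bounded $\beta$.
Now apply Theorem \ref{thm:pred}(i).
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:cont}}

For a nonempty set $S$, let $\lambda(S)\ge1$ be the maximum of $\|a\|_M^2/\|a\|_0$ over nonzero $a\in\{-1,0,1\}^p$ supported in $S$.
We first show that
\begin{equation}
\label{eqn:dense}
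\min_{k\in S}v_k^2\ge x>0\quad\Longrightarrow\quad\lambda(S)\le300K\La/x .
\end{equation}

Let $a$ be a maximizer, with support $S'$ of size $s$, and write $\lambda=\lambda(S)$.
Deleting a coordinate $k\in S'$ gives $\lambda s-2a_k(Ma)_k+1\le\lambda(s-1)$, so $|(Ma)_k|\ge(\lambda+1)/2$.
Form $f$ by keeping each coordinate of $a$ independently with probability $\theta=2/(\lambda+1)$.

For $k\in S'$, the variable $(Mf)_k$ has a mean $\mu$ with $|\mu|\ge1$.
After centering, it is a sum of independent terms bounded by $1$.
If $V$ is its variance, its third central moment is at most $V$ in absolute value, and its fourth is at most $3V^2+V$.
Thus
$$
E(Mf)_k^4\le\mu^4+11\mu^2V+3V^2\le6(\mu^2+V)^2 .
$$
The Paley--Zygmund inequality yields $P\{k\in T(f)\}\ge(3/4)^2/6=3/32$.

Next, $|T(f)|\le4\|Mf\|^2\le4\La\|f\|_M^2$.
Moreover, $E\|f\|_M^2\le\theta^2\lambda s+\theta s\le3\theta s$ and $E\|f\|_0=\theta s$.
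Averaging the hypothesis over $f$ gives
$$
\tfrac3{32}\,xs\le13K\La\theta s\le26K\La s/\lambda,
$$
which proves (\ref{eqn:dense}).

For $l\ge0$, let $S_l=\{k:4^lK<v_k^2\le4^{l+1}K\}$.
By (\ref{eqn:dense}), a nonempty $S_l$ has $4^l\le300\La$, so there are at most $CL$ such sets.
A convex function on a cube is maximized at a vertex, and therefore
$$
\|v_{S_l}\|_M^2\le4^{l+1}K\,\lambda(S_l)\,|S_l|\le1200K\La|S_l| .
$$
The coordinates with $v_k^2\le K$ form a vector of squared $M$-norm at most $K\La\|v\|_0$.
Summing the pieces with the triangle and Cauchy--Schwarz inequalities proves the lemma.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:obs}}

The selected model is a function of the penalty and of $|W_1|,\dots,|W_p|$.
Given these variables and $\beta$, the signs of the $W_k$ are independent, and $W_k$ has conditional mean $|W_k|\tanh(\beta_k|W_k|)$.
We use this fact in both parts.

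\paragraph{Part (i).}
Let $u$ be a unit eigenvector of $M$ for $\La$.
After reordering the covariates and changing their signs, we may assume $u_1\ge\dots\ge u_p\ge0$.
Since $\La u_k^2\le M_{kk}=1$, we have $\sum_{k\ge\La/2}u_k^2\ge1/2$.
As $\sum_{k\le p}1/k\le L$, there is an $s\ge\La/2$ with $su_s^2\ge1/(2L)$.
Consequently $\sum_{k\le s}u_k\ge\{s/(2L)\}^{1/2}$.

Let $\beta_1,\dots,\beta_s$ be independent Bernoulli variables with mean $\theta=1/(2\sqrt\La)$, and let the other coefficients be zero.
Let $r$ be the average risk under this prior, and put $a_k^2=E(W_k^2\,1\{k\in\jh\}\mid\beta_k=0)$.
The conditional variance due to the signs gives $r\ge(1-\theta)\sum_{k\le s}a_k^2$, so $\sum_{k\le s}a_k^2\le2r$.

Given $\beta_k=0$, the variable $W_k1\{k\in\jh\}$ has mean zero.
For $k\le s$, a change of measure and the Cauchy--Schwarz inequality thus give
$$
E(W_k1\{k\in\jh\})=\theta\,E(W_k1\{k\in\jh\}e^{W_k-1/2}\mid\beta_k=0)\le\theta\sqrt e\,a_k .
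$$
Since $\La(u^\top\Delta)^2\le\|\Delta\|_M^2$, it follows that
$$
2\theta\sqrt r=\sqrt{r/\La}\ge-E\,u^\top\Delta\ge\theta\big[\{s/(2L)\}^{1/2}-\sqrt{2er}\,\big].
$$
Hence $r\ge s/(38L)$.
Finally, $r\le(1+\theta s)\RI\le\frac52\,s\,\RI/\sqrt\La$, which proves (i).

\paragraph{Part (ii).}
Put $Y_k=\min(W_k^2/t,\tau)$ and $H(U)=\eta\sum_{k\in U}(Y_k-h)$.
Minimizing the criterion first over $j\supseteq U$ and then over $U$ shows that, almost surely,
\begin{equation}
\label{eqn:form}
\jh=\Uh\cup\{k:W_k^2>t\tau\},
\end{equation}
where $\Uh$ maximizes $H(U)+\log P_0(U)+g_U$.
By the Gumbel-max identity,
$$
P(\Uh=U\mid W,t)=P_0(U)\phi(U),\qquad \phi(U)=\frac{e^{H(U)}}{\sum_{U'}P_0(U')e^{H(U')}} .
$$
Steps 1 and 2 use only (\ref{eqn:form}), the bounds $1/(8\sqrt p)\le\eta\le1/8$, and $\nu\eta^2\ge32L$.

\emph{Step 1: reduction of the risk.}
By (\ref{eqn:form}), $\|\Delta\|_M^2\le2p(\|\xi\|^2+pt\tau)$.
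The chi-squared tail bound gives $P(|t-1|>\eta)\le2e^{-\nu\eta^2/8}\le2e^{-4L}$.
By the Cauchy--Schwarz inequality, this event contributes at most $CL$ to the risk.
From now on we condition on a value of $t$ with $|t-1|\le\eta$.

Write $\Delta=\xi_{j_*}+W_{\jh\setminus j_*}-W_{j_*\setminus\jh}$.
The first term has expected squared $M$-norm $p_*$.
The second has conditionally symmetric signs, so
$$
E\|W_{\jh\setminus j_*}\|_M^2=E\|W_{\jh\setminus j_*}\|^2\le2\tau E|\Uh|+p\,E\big(\xi_1^2e^{(\xi_1^2/t-\tau)/4}\big)\le2\tau E|\Uh|+C .
$$
Let $v$ be the mean of $W_{j_*\setminus\jh}$ given the penalty and the $|W_k|$.
The conditional variance of this term contributes at most $2\tau p_*$.
Thus the risk given $t$ is at most
\begin{equation}
\label{eqn:red}
C\{1+Lp_*+L\,E|\Uh|+E\|v\|_M^2\}.
\end{equation}
Put $u_k=\min(\beta_k^2,1)$ and $u(S)=\sum_{k\in S}u_k$.
Omitted variables have $W_k^2\le2\tau$, and $|\tanh x|\le\min(|x|,1)$.
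Hence
\begin{equation}
\label{eqn:v}
\|v\|_0\le p_*,\qquad v_k^2\le2\tau,\qquad v_k^2\le4\tau^2u_k\,1\{k\notin\Uh\}.
\end{equation}

\emph{Step 2: exponential moments.}
We claim that every fixed set $S$ satisfies
\begin{equation}
\label{eqn:mgf}
Ee^{H(S)+\eta^2|S|}\le e^{\eta\tau|S\cap j_*|},\qquad Ee^{-H(S)}\le e^{-\eta u(S)+C_1\eta^2|S|},
\end{equation}
where $C_1$ is an absolute constant.
By independence, it suffices to treat one coordinate.

If $\beta_k=0$, then $Ee^{\eta Y_k}\le(1-2\eta/t)^{-1/2}\le e^{\eta+4\eta^2}$.
If $\beta_k\ne0$, we use $Y_k\le\tau$.
This proves the first bound.

For the second, $Y_k$ is stochastically increasing in $|\beta_k|$, so we may assume $|\beta_k|\le1$.
Then $EY_k^2\le C$ and $E(W_k^2/t-\tau)_+\le Ce^{-\tau/4}\le C\eta$.
It follows that $EY_k\ge1+u_k-C\eta$.
Now apply $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

\emph{Step 3: the size of $\Uh$.}
We have $\sum_{f\ne0}\pi_f\le e^{1/(2p)}-1\le2/(3p)$, so $\{1-P_0(\emptyset)\}/P_0(\emptyset)\le2/p$.
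Since $\phi(U)\le e^{H(U)}/P_0(\emptyset)$, the first bound in (\ref{eqn:mgf}) gives
$Ee^{\eta^2|\Uh|}\le1+(2/p)e^{\eta\tau p_*}$.
By Jensen's inequality,
\begin{equation}
\label{eqn:size}
E|\Uh|\le\frac{\tau p_*}{\eta}+\frac2{p\eta^2}\le C(\sqrt\La\,Lp_*+1).
\end{equation}

\emph{Step 4: the omitted coefficients.}
Fix $f\ne0$, put $T=T(f)$, and let $U\subseteq\omega$.
Then $\phi(U)=\phi(U\cup T)e^{-H(T\setminus U)}$.
As functions of the variables $Y_k$ with $k\in T\setminus U$, the first factor is nondecreasing and the second is nonincreasing.
A nondecreasing and a nonincreasing function of independent variables are nonpositively correlated \citep{Har60}.
We apply this conditionally on the other $Y_k$ and use (\ref{eqn:mgf}) to get
$$
E\phi(U)\le E\phi(U\cup T)\,e^{-\eta u(T\setminus U)+C_1\eta^2|T|}.
$$

If $U\sim P_0$, then $U\cup T$ has the conditional distribution of $U$ given that $f$ is marked.
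Hence $\sum_UP_0(U)\phi(U\cup T)\le\pi_f^{-1}\sum_UP_0(U)\phi(U)=\pi_f^{-1}$.
Combining the last two bounds yields
$$
E\exp\{\eta u(T\setminus\Uh)-C_1\eta^2|T|\}\le\pi_f^{-1}.
$$
By Markov's inequality, the exponential exceeds $\pi_f^{-2}$ with probability at most $\pi_f$.
With probability at least $1-1/p$, therefore, every $f$ satisfies
$$
u(T(f)\setminus\Uh)\le C_1\eta|T(f)|+\frac{4L\|f\|_0}{\eta}\le\frac{CL}{\sqrt\La}\{|T(f)|+\La\|f\|_0\}.
$$

On this event, (\ref{eqn:v}) shows that Lemma \ref{lem:cont} applies with $K=CL^3/\sqrt\La$.
It gives $\|v\|_M^2\le C\sqrt\La\,L^4p_*$.
Off this event, $\|v\|_M^2\le2p\tau p_*$.
Thus $E\|v\|_M^2\le C\sqrt\La\,L^4p_*$.
Substituting this bound and (\ref{eqn:size}) into (\ref{eqn:red}) proves (ii).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:block}}

The minimizer has the form (\ref{eqn:form}), where $\Uh$ is now the union of the blocks with $H(B)>2L$.
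Steps 1 and 2 above apply with the new value of $\eta$.
Put $s_B=|B\cap j_*|$.
By (\ref{eqn:mgf}) and $\eta^2|B|\le1$,
$$
P(B\subseteq\Uh)\le e^{\eta\tau s_B-2L},\qquad P(B\not\subseteq\Uh)\le Ce^{2L-\eta u(B)}.
$$

If $\eta\tau s_B\le L$, the first probability is at most $1/p$.
Otherwise $|B|\le4\ell\eta s_B\le\sqrt\ell\,s_B$.
Hence $E|\Uh|\le1+\sqrt\ell\,p_*$.

Next, $\|v\|_M^2=\sum_B\|v_B\|_M^2$ and $\|v_B\|_M^2\le\|v_B\|_1^2\le s_B\|v_B\|^2$.
If $u(B)\le3L/\eta$, this is at most $C\sqrt\ell\,L^3s_B$ by (\ref{eqn:v}).
Otherwise it is at most $2p\tau s_B$, and it vanishes outside an event of probability at most $C/p$.
Therefore $E\|v\|_M^2\le C\sqrt\ell\,L^3p_*$, and (\ref{eqn:red}) completes the proof.
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:comp}}

We apply Theorems \ref{thm:pred} and \ref{thm:obs}.
For (i), use $p/q\le\tr(M^2)/p\le\La$ and $\Gamma\le\La$.
For (ii), use $\tr(M^2)\ge\La^2$.
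In (iii), we have $\La=1+(p-1)\alpha$ and $\kappa_k^2=\tr(M^2)/p=1+(p-1)\alpha^2$.
If $\alpha\le1/2$, then $\lambda_{\min}\ge1/2$ and $\Gamma\le2(1+p\alpha^2)$.
If $\alpha>1/2$, then $\Gamma\le p\le4p\alpha^2$.
\hfill$\Box$

\end{document}
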